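\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\calC}{{\cal C}}
\newcommand{\calD}{{\cal D}}
\newcommand{\calF}{{\cal F}}
\newcommand{\calS}{{\cal S}}
\newcommand{\calT}{{\cal T}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}
\title{Expurgation That Preserves the Output Distribution: The Exact
Variational--Distance Exponent of Worst--Case Channel Resolvability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how accurately a code of rate $R$ can reproduce the output
distribution of a discrete memoryless channel, in variational distance and for
the worst input distribution. We find the exact exponent in single--letter form,
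at every rate and for every channel of positive capacity. It equals the random
coding exponent up to a threshold rate. Above that rate it is strictly larger,
and it is governed by the singular values of the channel matrix, suitably scaled.
We also derive an expurgated secrecy exponent for the wiretap channel. It is
attained by subcodes of any given constant composition code, and so it costs
nothing in the maximal error exponent of that code.
\end{abstract}

\section{Introduction}

The expurgated bound of \cite{M17} for the generalized likelihood decoder (GLD)
rests on a property of a sum of likelihoods over the codebook. As pointed out in
\cite{M17c}, deleting codewords may destroy this property. For the error
probability, the difficulty can be circumvented \cite{M17c},
\cite[Proposition 1]{TM20}. In resolvability and in secrecy, however, the sum of
the likelihoods is the very object of interest, since it is proportional to the
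output distribution of the code. This leads to the question studied here: if a
code is expurgated down to rate $R$, how accurately can this sum be preserved?

With a general input distribution in the role of the given code, this is the
question of the error exponent of channel resolvability, in the worst--case sense
of Han and Verd\'u \cite{HV93}. They proved that the variational distance can be
made to vanish at all rates above capacity. Exponential bounds were derived by
random coding in \cite{Hayashi06}, and the exact exponent of the random code was
found by Yagli and Cuff \cite{YC19}. See \cite{PTM17} for the divergence
criterion and \cite{CGLQ26} for classical--quantum channels. For a product
target distribution, He, Pradhan and Winter \cite{HPW} gave a converse bound and
showed that deterministic codes can beat random ones, for noiseless channels
and, at high rates, for noisy ones. To our knowledge, the optimal worst--case
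exponent has not been determined.

In this paper we determine it, at all rates, for every discrete memoryless
channel (DMC) of positive capacity. The answer resembles the classical bounds of
channel coding: a curved part and a straight line, both attained by random
coding, are followed by an expurgated part. Here, however, all the parts are
tight. We then show that every constant composition code contains many disjoint
subcodes whose output distributions agree with one another to an accuracy that
can be higher still. This yields a secrecy exponent that exceeds the random
coding exponent at large randomization rates, together with the expurgated error
exponent of \cite{M17}.

All the results concern the variational distance. The converses are for the
worst input distribution or the worst code. We do not claim a converse for a
fixed product target, or for a wiretap code designed from scratch.

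Several ideas are borrowed. Our rounding procedure is a variant of that of Beck
and Fiala \cite{BF81}, and discrepancy methods are known to beat random sampling
in kernel quadrature \cite{DM24}. Volume bounds and weighted trace norms appear
in discrepancy theory in \cite{LSV86} and \cite{MNT20}. Counting codebooks in
order to prove a converse goes back to \cite{HV93}. Our choice of an output
measure is a change of density in the manner of Lewis \cite{Lewis78}. Sunflowers
were used to find equal subset sums by Erd\H{o}s and S\'ark\"ozy \cite{ES92}.

\section{Setup and Background}

Let $W$ be a DMC with finite alphabets $\calX$ and $\calY$. We assume throughout
that its capacity is positive, which means that $\rank(W)\ge2$. For
$\bx\in\calX^n$, let $W_{\bx}$ be the vector with entries
$W(\by|\bx)=\prod_iW(y_i|x_i)$, $\by\in\calY^n$. For a signed measure $\mu$ on
$\calX^n$, write $\mu W=\sum_{\bx}\mu(\bx)W_{\bx}$. The output distribution of a
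code $\calC=(\bx_1,\ldots,\bx_M)$ is $W_{\calC}=\frac1M\sum_mW_{\bx_m}$. The
resolvability error is
\begin{equation}
\Delta_n(M)=\max_{\mu}\min_{\calC}\|\mu W-W_{\calC}\|_1,
\end{equation}
where $\mu$ ranges over all probability distributions on $\calX^n$, and $\calC$
over all lists of $M$ words, repetitions allowed.

We use the standard notation and estimates of the method of types \cite{CK11}.
In particular, $\calT(P)$ is a type class, $I(P,V)$ is the mutual information
of input $P$ and channel $V$, and $D(V\|W|P)$ is the conditional divergence.
Rates are in nats.

For $0\le\theta\le1/2$, define
\begin{equation}
\label{low}
F(\theta,P)=\max_V[\theta I(P,V)-D(V\|W|P)],\qquad F(\theta)=\max_PF(\theta,P).
\end{equation}
By \cite{YC19}, the exact exponent with which a random code of composition $P$
approximates its mean output distribution is
\begin{equation}
E_{\rm r}(R,P)=\max_{0\le\theta\le1/2}[\theta R-F(\theta,P)].
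\end{equation}
For the worst composition, this becomes
$E_{\rm r}(R)=\max_{0\le\theta\le1/2}[\theta R-F(\theta)]$.

We now extend these functions beyond $\theta=1/2$. Given a distribution $P$ on
$\calX$ and a positive distribution $Q$ on $\calY$, let
$\sigma_1\ge\sigma_2\ge\cdots$ be the non--zero singular values of the matrix
\begin{equation}
A_{P,Q}(x,y)=\sqrt{P(x)}\,\frac{W(y|x)}{\sqrt{Q(y)}},
\end{equation}
and let $\Psi_\theta(P,Q)=\theta\ln\sum_i\sigma_i^{1/\theta}$. Note that
$\sigma_1^2\ge\sum_y(PW)(y)^2/Q(y)\ge1$, so that $\Psi_\theta\ge0$. For
$\theta>1/2$, define
\begin{equation}
\label{high}
F(\theta,P)=\inf_{\tilde P,Q}\left[\tfrac12D(P\|\tilde P)+
\Psi_\theta(\tilde P,Q)\right],\qquad
F(\theta)=\sup_P\inf_Q\Psi_\theta(P,Q).
\end{equation}
The choice $\tilde P=P$ shows that $F(\theta,P)\le F(\theta)$ in this range too.
Our main result is the following.

\begin{theorem}
\label{main}
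(a) For every $R>0$,
\begin{equation}
\lim_{n\to\infty}\left[-\frac1n\ln\Delta_n(\lceil e^{nR}\rceil)\right]
=E(R),\qquad\mbox{where}\quad E(R)=\max_{0\le\theta\le1}[\theta R-F(\theta)].
\end{equation}
(b) There is a constant $\kappa$, depending only on the alphabet sizes, such that
for all $n$, $M$, $\theta\in[0,1]$ and every distribution $\mu$, some code
$\calC$ of size $M$ satisfies
\begin{equation}
\|\mu W-W_{\calC}\|_1\le(n+1)^\kappa M^{-\theta}e^{nF(\theta)}.
\end{equation}
Each word $\bx$ appears in $\calC$ either $\lfloor M\mu(\bx)\rfloor$ or
$\lceil M\mu(\bx)\rceil$ times. If $\mu$ is supported on $\calT(P)$, then
$F(\theta)$ may be replaced by $F(\theta,P)$.\\
(c) $F$ is convex on $[0,1]$, and its right derivative $R_{\rm x}$ at $1/2$ is at
most $\ln\rank(W)$. We have $E(R)=E_{\rm r}(R)$ for $R\le R_{\rm x}$, and
$E(R)>E_{\rm r}(R)$ for $R>R_{\rm x}$.
\end{theorem}

If $\mu$ is uniform over a code with at least $M$ distinct words, then the code
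of part (b) is a subcode of it. Thus, the exponent $E(R)$ is attained by
expurgation alone.

In the wiretap channel there is no prescribed target. The subcodes that
represent the messages only need to resemble one another. The restriction
$\theta\le1$ can then be removed.

\begin{theorem}
\label{bins}
For every $\theta\ge0$ there is a constant $\kappa$, depending only on $\theta$
and the alphabet sizes, with the following property. Let $\calC\subseteq\calT(P)$
be any set of $N$ words of length $n$, and let $k,L\ge2$ be integers with
$kL\le N/(\kappa n)$. Then $\calC$ contains disjoint non--empty subcodes
$\calC_1,\ldots,\calC_L$, of a common size not exceeding $k$, such that
\begin{equation}
\label{leak}
\max_{l,l'}\|W_{\calC_l}-W_{\calC_{l'}}\|_1\le
(n+1)^\kappa k^{-\theta}e^{nF(\theta,P)}.
\end{equation}
\end{theorem}

Recall that the GLD chooses the codeword $\bx_m$ with probability proportional
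to $\exp\{ng(\hat P_{\bx_m\by})\}$, where $\hat P_{\bx_m\by}$ is the joint type
and $g$ is a given function.

\begin{corollary}
\label{wiretap}
Let $W$ be the eavesdropper's channel and let $R,R'>0$. Suppose that a sequence
of constant composition codes of rate $R+R'$, with compositions tending to $P$,
has maximal error exponent at least $E_1>0$ on the main channel under a given
GLD. Then there are wiretap codes of message rate $R$, with uniform randomization
at rate at most $R'$, whose maximal error exponent under that GLD is at least
$E_1$, and for which the left--hand side of (\ref{leak}) has exponent at least
\begin{equation}
E_{\rm s}(R',P)=\sup_{\theta\ge0}[\theta R'-F(\theta,P)].
\end{equation}
\end{corollary}

In particular, $E_1$ may be the expurgated exponent at rate $R+R'$ of
\cite{M17}, \cite{M17c}, \cite[Proposition 1]{TM20}, whenever it is positive.
Our last result shows that for two subcodes of the worst code, the exponent in
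Theorem \ref{bins} is exact.

\begin{theorem}
\label{tight}
Let $\delta_n(N)$ be the maximum, over all sets of $N$ words in $\calX^n$, of the
smallest value of $\|W_{\calC_1}-W_{\calC_2}\|_1$ over disjoint non--empty
subsets $\calC_1,\calC_2$. For $0<R<\ln\rank(W)$,
\begin{equation}
\lim_{n\to\infty}\left[-\frac1n\ln\delta_n(\lceil e^{nR}\rceil)\right]
=\sup_{\theta\ge0}[\theta R-F(\theta)].
\end{equation}
\end{theorem}

\section{Proof of Theorem \ref{main}}

\subsection{The direct part}

We need two estimates on a fixed type class, one for each range of $\theta$.
The first is the usual soft covering calculation.

\begin{lemma}
\label{random}
Let $0\le\theta\le1/2$. Let $\{c_{\bx},~\bx\in\calT(P)\}$ be random coefficients
such that $\bE\sum|c_{\bx}|\le2k$, and
$\bE\|\sum c_{\bx}\xi_{\bx}\|_2^2\le k\max\|\xi_{\bx}\|_2^2$ for all fixed vectors
$\{\xi_{\bx}\}$. Then
$$\bE\Big\|\sum c_{\bx}W_{\bx}\Big\|_1\le
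2(n+1)^{|\calX||\calY|}k^{1-\theta}e^{nF(\theta,P)}.$$
\end{lemma}

\noindent{\em Proof.}
Fix a conditional type $V$, and write $D=D(V\|W|P)$ and $I=I(P,V)$. Let
$\xi_{\bx}$ be the restriction of $W_{\bx}$ to the sequences of conditional type
$V$ given $\bx$. Then $\|\xi_{\bx}\|_1\le e^{-nD}$ and
$\|\xi_{\bx}\|_2^2\le e^{-n[2D+H(V|P)]}$. All these vectors are supported on
$\calT(PV)$, whose size is at most $e^{nH(PV)}$. The triangle inequality and the
Cauchy--Schwarz inequality give
$$\bE\Big\|\sum c_{\bx}\xi_{\bx}\Big\|_1\le
e^{-nD}\min\{2k,\sqrt{ke^{nI}}\}\le2k^{1-\theta}e^{n(\theta I-D)}.$$
It remains to sum over $V$. $\Box$

\medskip
For $\theta>1/2$, choose $(\tilde P,Q)$ within $1/n$ of the infimum that defines
$F(\theta,P)$, and set
$$\phi_{\bx}(\by)=\frac{W(\by|\bx)}{\sqrt{Q^n(\by)}},\qquad
\Gamma=(n+1)^{|\calX|/2}e^{nF(\theta,P)+1}.$$
By the Cauchy--Schwarz inequality, for all real coefficients,
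\begin{equation}
\label{cs}
\Big\|\sum c_{\bx}W_{\bx}\Big\|_1\le\Big\|\sum c_{\bx}\phi_{\bx}\Big\|_2.
\end{equation}

\begin{lemma}
\label{subspace}
Let $\theta>1/2$. For every real $d>0$ there is an orthogonal projection $\Pi$,
of rank at most $d$, such that
$\|\phi_{\bx}-\Pi\phi_{\bx}\|_2^2\le\Gamma^2d^{1-2\theta}$ for every
$\bx\in\calT(P)$. Moreover, $\|\phi_{\bx}\|_2\le\Gamma$ for these $\bx$.
\end{lemma}

\noindent{\em Proof.}
Let $A=A_{\tilde P,Q}$, $q=1/\theta<2$ and $Z=\sum_i\sigma_i^q$. The matrix
$$B=\sum_{\bx}\tilde P^n(\bx)\phi_{\bx}\phi_{\bx}^T=(A^TA)^{\otimes n}$$
has eigenvalues $\{s_i^2\}$ with $\sum_is_i^q=Z^n$. Define $s_*$ by
$s_*^q=Z^n/d$, and let $\Pi$ project onto the eigenspaces with $s_i>s_*$. Its
rank is at most $d$, and
$$\sum_{\bx}\tilde P^n(\bx)\|\phi_{\bx}-\Pi\phi_{\bx}\|_2^2
=\sum_{s_i\le s_*}s_i^2\le s_*^{2-q}Z^n
=e^{2n\Psi_\theta(\tilde P,Q)}d^{1-2\theta}.$$
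The matrix $B$ commutes with permutations of the $n$ coordinates, and hence so
does $\Pi$. Therefore $\|\phi_{\bx}-\Pi\phi_{\bx}\|_2$ is constant on
$\calT(P)$. The first claim follows from
$\tilde P^n(\calT(P))\ge(n+1)^{-|\calX|}e^{-nD(P\|\tilde P)}$. For $d<1$ we have
$\Pi=0$, and letting $d\uparrow1$ gives the second claim. $\Box$

\medskip
We now prove part (b). Let $w_{\bx}$ be the fractional part of $M\mu(\bx)$, so
that $\sum w_{\bx}\le M$. We round each $w_{\bx}$ to
$\hat w_{\bx}\in\{0,1\}$, treating each type class $\calT(P)$ separately.

If $\theta\le1/2$, we round independently with $\bE\hat w_{\bx}=w_{\bx}$. Lemma
\ref{random} applies with $c_{\bx}=\hat w_{\bx}-w_{\bx}$ and $k=M$.

If $1/2<\theta\le1$, we round by a random walk that starts at $w$. Suppose that
$k\ge1$ coordinates of the current vector lie strictly between $0$ and $1$.
Apply Lemma \ref{subspace} with $d=k/2$. The vectors $u$ that are supported on
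these coordinates and satisfy $\Pi\sum u_{\bx}\phi_{\bx}=0$ form a space of
dimension at least $k/2$. The sum of $\|\sum u_{\bx}\phi_{\bx}\|_2^2$ over an
orthonormal basis of this space is at most the sum of
$\|\phi_{\bx}-\Pi\phi_{\bx}\|_2^2$ over the $k$ coordinates. So there is a unit
vector $u$ in it with
\begin{equation}
\label{direction}
\Big\|\sum u_{\bx}\phi_{\bx}\Big\|_2^2\le2\Gamma^2(k/2)^{1-2\theta}
\le4\Gamma^2k^{1-2\theta}.
\end{equation}
Add $\zeta u$ to the current vector, where $\zeta$ has zero conditional mean and
takes the two extreme values for which the vector stays in the unit cube. At
least one more coordinate becomes an integer, so the walk stops after at most
$|\calX|^n$ steps.

At each step, the potential $\sum w_{\bx}(1-w_{\bx})$ of the current vector
decreases, in conditional expectation, by the conditional expectation of
$\zeta^2$. The potential starts at a value of at most $M$, and it always lies
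between $0$ and $k/4$. The steps with $2^i\le k<2^{i+1}$ are consecutive. Hence
the expected sum of $\zeta^2$ over these steps is at most
$$\min\{M,2^i\}\le M^{2-2\theta}2^{i(2\theta-1)}.$$
Since martingale increments are orthogonal, (\ref{direction}) gives
\begin{equation}
\bE\Big\|\sum_{\bx\in\calT(P)}(\hat w_{\bx}-w_{\bx})\phi_{\bx}\Big\|_2^2
\le4(1+n\log_2|\calX|)\,\Gamma^2M^{2-2\theta},
\end{equation}
and (\ref{cs}) turns this into a bound on the $\ell_1$ norm.

In both cases, summing over the type classes that meet the support of $\mu$, we
obtain integers $m_{\bx}=\lfloor M\mu(\bx)\rfloor+\hat w_{\bx}$ such that
\begin{equation}
\label{rounded}
\Big\|\sum_{\bx}[m_{\bx}-M\mu(\bx)]W_{\bx}\Big\|_1\le
(n+1)^{\kappa'}M^{1-\theta}\max_Pe^{nF(\theta,P)}.
\end{equation}
Here the maximum is over those type classes, and $\kappa'$ depends only on the
alphabet sizes. Each $W_{\bx}$ sums to one, so $|\sum m_{\bx}-M|$ is at most the
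left--hand side of (\ref{rounded}). Also,
$\sum\lfloor M\mu(\bx)\rfloor\le M\le\sum\lceil M\mu(\bx)\rceil$. We can
therefore reverse $|\sum m_{\bx}-M|$ of the roundings to make the total exactly
$M$, and this at most doubles the error. Dividing by $M$ proves part (b), and
with it the direct half of part (a).

\subsection{The converse part}

Let $j$ be a positive integer and $t>0$. We call the pair $(j,t)$
{\em $n$--feasible} if there are a distribution $\pi$ on $\calX^n$ and a map
$f:\calY^n\to\mathbb R^j$ such that
\begin{equation}
\label{feasible}
\max_{\by}\|f(\by)\|_2^2\le j,\qquad
\Sigma=\sum_{\bx}\pi(\bx)z_{\bx}z_{\bx}^T\succeq t^2I_j,\qquad
\mbox{where}~z_{\bx}=\sum_{\by}W(\by|\bx)f(\by).
\end{equation}
The trace and the rank of $\Sigma$ show that $t\le1$ and $j\le\rank(W)^n$. The
pair $(1,1)$ is always feasible, and $(\rank(W),t)$ is $1$--feasible for some
$t>0$. If $(j,t)$ is $n$--feasible and $(j',t')$ is $n'$--feasible, then
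$\pi\times\pi'$ and $f\otimes f'$ show that $(jj',tt')$ is $(n+n')$--feasible.
Consequently, the closure $\calF$ of the set of all points
$$(\rho,\tau)=\left(\frac{\ln j}{n},-\frac{\ln t}{n}\right),\qquad
n\ge1,~~(j,t)~\mbox{$n$--feasible},$$
is convex, and the points that come from pairs with $j\ge2$ are dense in it. We
first show that $\calF$ is large enough.

\begin{lemma}
\label{support}
For every $\theta\ge0$, $\sup_{(\rho,\tau)\in\calF}(\theta\rho-\tau)\ge F(\theta)$.
\end{lemma}

\noindent{\em Proof.}
Let $\ell=1+n\ln|\calX|$. By the bound on harmonic sums, any sequence of at most
$|\calX|^n$ non--negative numbers $\{b_i\}$ has an index $j$ with
$jb_j\ge\ell^{-1}\sum_ib_i$.

Let $\theta\le1/2$. Fix $P$ and $V$ with $I=I(P,V)>0$ and
$D=D(V\|W|P)<\infty$. (The other cases are covered by $(0,0)\in\calF$.) For small
$\epsilon>0$ and large $n$, take a code of size $k\ge e^{n(I-\epsilon)}$, with
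composition tending to $P$ and disjoint decoding sets $\{\calD_m\}$, whose maximal
error probability over $V$ is at most $1/4$. By the law of large numbers under
$V$ and a change of measure, $W(\calD_m|\bx_m)\ge e^{-n(D+\epsilon)}$ for all $m$.

Let $G$ be the $k\times k$ matrix $G_{mm'}=W(\calD_{m'}|\bx_m)$, with singular
values $s_1\ge s_2\ge\cdots$. Their sum is at least the trace of $G$, so
$js_j\ge ke^{-n(D+\epsilon)}/\ell$ for some $j\le k$. Let $U$ be the $k\times j$
matrix of the first $j$ right singular vectors. Its rows have norm at most one.
Let $f(\by)$ be $\sqrt j$ times the $m$--th row of $U$ for $\by\in\calD_m$, and
zero elsewhere. With $\pi$ uniform over the code, $\Sigma=(j/k)U^TG^TGU$. Thus,
$(j,t)$ is feasible with $t=s_j\sqrt{j/k}$, and
$$j^\theta t=j^{\theta-1/2}k^{-1/2}\cdot js_j\ge
k^\theta e^{-n(D+\epsilon)}/\ell.$$
Letting $n\to\infty$ and $\epsilon\to0$ proves the claim in this range.

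Now let $\theta>1/2$ and $q=1/\theta$. Fix $P$. Discard the inputs of probability
zero and the outputs that the remaining inputs cannot produce. (We set $f=0$ on
sequences that contain a discarded output.) Let $a_y$ be the vector with entries
$\sqrt{P(x)}W(y|x)$. Then
$$Z(Q)=\sum_i\sigma_i^q=\mathrm{tr}\Big(\sum_ya_ya_y^T/Q(y)\Big)^{q/2}.$$
The matrix in parentheses is positive definite on the span of $\{a_y\}$, so $Z$
is smooth in $Q$. Also, $Z(Q)\to\infty$ at the boundary of the simplex. Let $Q$
be a minimizer, which is thus an interior point, and let $\{v_i\}$ be the right
singular vectors of $A_{P,Q}$. Differentiation gives
$$\frac{\partial Z}{\partial Q(y)}=-\frac q2\sum_i\sigma_i^qf_i(y)^2,\qquad
f_i(y)=\frac{v_i(y)}{\sqrt{Q(y)}}.$$
At the minimizer, this derivative does not depend on $y$. Averaging under $Q$
identifies its value, and we get the first of the two identities
\begin{equation}
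\label{lewis}
\sum_i\sigma_i^qf_i(y)^2=Z~~\mbox{for all}~y,\qquad
\sum_xP(x)(Wf_i)(x)(Wf_{i'})(x)=\sigma_i^2\,1\{i=i'\}.
\end{equation}
The second is the singular value decomposition, with
$(Wf_i)(x)=\sum_yW(y|x)f_i(y)$.

Both identities pass to $n$--fold products. Let $s_1\ge s_2\ge\cdots$ be the
products of $n$ singular values, and let $\tilde f_1,\tilde f_2,\ldots$ be the
corresponding product functions on $\calY^n$. Choose $j$ with
$js_j^q\ge Z^n/\ell$. By the first identity,
$$\sum_{i\le j}\tilde f_i(\by)^2\le Z^n/s_j^q\le j\ell.$$
By the second, $f=\ell^{-1/2}(\tilde f_1,\ldots,\tilde f_j)$ and $\pi=P^n$
satisfy (\ref{feasible}) with $t=s_j/\sqrt\ell$. Thus,
$j^\theta t\ge Z^{n\theta}\ell^{-\theta-1/2}$. Since
$\theta\ln Z=\inf_Q\Psi_\theta(P,Q)$, the claim follows upon letting
$n\to\infty$ and taking the supremum over $P$. $\Box$

\medskip
We shall use the following volume estimates. Let $j\ge2$ and $m\in\{j-1,j\}$. Let
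$K\subset\mathbb R^m$ be the convex hull of at most $|\calY|^n$ vectors of norm at
most $\sqrt j$ and their negatives, and let $h_K(u)=\max_{v\in K}u^Tv$. A standard
Gaussian vector $X$ satisfies $\bE h_K(X)\le\sqrt{2j\ln(2|\calY|^n)}$ and
$\bE\|X\|_2\ge\sqrt{2m/\pi}$. Hence the mean of $h_K$ over the unit sphere is at
most $\omega=3\sqrt{\ln(2|\calY|^n)}$. With $B_m$ the Euclidean unit ball, we get
\begin{equation}
\label{volume}
\mathrm{vol}(K)\le\omega^m\,\mathrm{vol}(B_m),\qquad
\mathrm{vol}\{u:~h_K(u)\le1\}\ge\omega^{-m}\,\mathrm{vol}(B_m).
\end{equation}
The first bound is Urysohn's inequality \cite[Chapter 1]{Pisier89}, which states
that $[\mathrm{vol}(K)/\mathrm{vol}(B_m)]^{1/m}$ is at most the spherical mean of
$h_K$. The second follows from Jensen's inequality, since the ratio of the volumes
there is the spherical mean of $h_K^{-m}$.

\begin{lemma}
\label{count}
There is a constant $b>0$, depending only on $W$, with the following property. If
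$(j,t)$ is $n$--feasible and $k\le M$ is a positive integer with
$j\ge1+bkn^2$, then
$$\Delta_n(M)\ge\frac kM\cdot\frac{t}{2e\omega}.$$
\end{lemma}

\noindent{\em Proof.}
Let $\epsilon=M\Delta_n(M)/k$. We may assume that $\epsilon\le1$, since otherwise
there is nothing to prove. We first show that few $\ell_1$ balls of radius
$\epsilon$ cover all the output distributions.

Let $a$ be an input letter whose row $W(\cdot|a)$ has the largest Euclidean norm.
There is $\gamma>0$ such that
$\sum_y[W(y|a)-W(y|x)]W(y|a)\ge\gamma$ whenever the rows of $x$ and $a$ differ.
Let $\bx_0=(a,\ldots,a)$ and $T(\by)=\frac1n\sum_iW(y_i|a)\in[0,1]$. Then
$\langle W_{\bx_0}-W_{\bx},T\rangle$ lies in $[\gamma/n,1]$ whenever
$W_{\bx}\ne W_{\bx_0}$.

Given a distribution $\mu$, mix it, with weight $k/M$, with the point mass at
$\bx_0$. By the definition of $\Delta_n(M)$, applied to this mixture, there are
words $\bx_1,\ldots,\bx_M$ with
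$$\Big\|k(\mu W-W_{\bx_0})-\sum_{m=1}^M(W_{\bx_m}-W_{\bx_0})\Big\|_1\le k\epsilon.$$
Taking the inner product with $T$ gives
$\sum_m\langle W_{\bx_0}-W_{\bx_m},T\rangle\le2k$. So at most $2kn/\gamma$ terms
of the sum over $m$ are non--zero, and this sum has at most
$J=|\calX|^{2kn^2/\gamma}$ possible values. It follows that $J$ balls of radius
$\epsilon$ cover all the vectors $\mu W$.

Next, take $\pi$, $f$, $z_{\bx}$ and $\Sigma$ as in (\ref{feasible}). Let
$H\subset\mathbb R^j$ be a subspace of dimension $j-1$ orthogonal to $z_{\bx_0}$.
For a vector $\xi$ on $\calY^n$, let $\Lambda\xi$ be the orthogonal projection of
$\sum_{\by}\xi(\by)f(\by)$ onto $H$. Then $\Lambda W_{\bx_0}=0$, and $\Lambda$ maps
the $\ell_1$ unit ball onto a set $K$ to which (\ref{volume}) applies. For
$u\in H$ with $\|u\|_2\le1$, define the signed measure
$$\nu(\bx)=t\,\pi(\bx)z_{\bx}^T\Sigma^{-1}u.$$
It satisfies $\Lambda(\nu W)=tu$, and
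$\|\nu\|_1\le t\sqrt{u^T\Sigma^{-1}u}\le1$ by the Cauchy--Schwarz inequality.
Complete the positive and the negative parts of $\nu$ to probability
distributions $\mu_+$ and $\mu_-$ by adding mass at $\bx_0$. Then
$tu=\Lambda(\mu_+W)-\Lambda(\mu_-W)$.

Thus, $J^2$ translates of $2\epsilon K$ cover the ball of radius $t$ in $H$. By
(\ref{volume}), $t^{j-1}\le J^2(2\epsilon\omega)^{j-1}$. With
$b=4\gamma^{-1}\ln|\calX|$ we have $J^2\le e^{j-1}$, and so
$\epsilon\ge t/(2e\omega)$. $\Box$

\medskip
Consider a point $(\rho,\tau)$ that comes from an $n_0$--feasible pair with
$j\ge2$. Taking its $\lfloor n/n_0\rfloor$--th power, and using the pair $(1,1)$
for the remaining coordinates, we obtain $n$--feasible pairs with
\begin{equation}
\label{powers}
j=e^{n\rho+O(1)},\qquad t=e^{-n\tau+O(1)}.
\end{equation}
Lemma \ref{count}, with $M=\lceil e^{nR}\rceil$ and
$k=\min\{M,\lfloor(j-1)/(bn^2)\rfloor\}$, gives
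\begin{equation}
\label{pointwise}
\limsup_{n\to\infty}\left[-\frac1n\ln\Delta_n(M)\right]\le\tau+[R-\rho]_+.
\end{equation}
By density, this holds for all $(\rho,\tau)\in\calF$. Since $\calF$ is convex and
$[0,1]$ is compact, the minimax theorem and Lemma \ref{support} yield
\begin{eqnarray}
\inf_{\calF}\{\tau+[R-\rho]_+\}
&=&\inf_{\calF}\max_{0\le\theta\le1}[\tau+\theta(R-\rho)]\nonumber\\
&=&\max_{0\le\theta\le1}\Big[\theta R-\sup_{\calF}(\theta\rho-\tau)\Big]\nonumber\\
&\le&\sup_{0\le\theta\le1}[\theta R-F(\theta)].
\end{eqnarray}
This proves part (a). The supremum is attained because $F$ is continuous, as we
show next.

By part (b) and (\ref{pointwise}), $\theta R-F(\theta)\le\tau+[R-\rho]_+$ for all
$R>0$, $\theta\in[0,1]$ and $(\rho,\tau)\in\calF$. Letting $R\to\rho$ shows that
Lemma \ref{support} holds with equality on $[0,1]$. So on this interval, $F$ is a
supremum of affine functions with slopes in $[0,\ln\rank(W)]$. In particular, it
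is convex and continuous, and $R_{\rm x}\le\ln\rank(W)$. The concave function
$\theta R-F(\theta)$ attains its maximum over $[0,1]$ within $[0,1/2]$ if and only
if $R\le R_{\rm x}$. This proves part (c). $\Box$

\section{Proofs of the Results on Secrecy}

\subsection{Proof of Theorem \ref{bins}}

A {\em sunflower} with $L$ petals is a collection of $L$ distinct sets whose
pairwise intersections all equal the same set, called the core. The petals are
what remains of the sets when the core is removed. We use the sunflower bound of
Alweiss, Lovett, Wu and Zhang \cite{ALWZ21}, in the sharpened form of
\cite{BCW21}: there is an absolute constant $c_0$ such that for $k,L\ge2$, every
family of at least $(c_0L\ln k)^k$ distinct $k$--element sets contains a sunflower
with $L$ petals.

We first find a family of at least $\frac12e^{-k}\binom Nk$ subsets of $\calC$,
each of size $k$, such that any two of them, $\calS$ and $\calS'$, satisfy
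\begin{equation}
\label{diameter}
\Big\|\sum_{\bx\in\calS}W_{\bx}-\sum_{\bx\in\calS'}W_{\bx}\Big\|_1\le
(n+1)^{\kappa'}k^{1-\theta}e^{nF(\theta,P)},
\end{equation}
where $\kappa'$ depends only on $\theta$ and the alphabet sizes. Draw $\calS$
uniformly among the $k$--element subsets, and let
$c_{\bx}=1\{\bx\in\calS\}-k/N$ for $\bx\in\calC$. Sampling without replacement
does not increase the variance, so these coefficients satisfy both hypotheses of
Lemma \ref{random}.

For $\theta\le1/2$, take the subsets for which $\|\sum c_{\bx}W_{\bx}\|_1$ is at
most twice the bound of that lemma. By Markov's inequality, they make up at least
half of all the subsets.

For $\theta>1/2$, apply Lemma \ref{subspace} with $d=k/\ln(3k^\theta)$, and let
$$\eta=\sqrt{k\Gamma^2d^{1-2\theta}}=\Gamma k^{1-\theta}[\ln(3k^\theta)]^{\theta-1/2}.$$
By Markov's inequality, at least half of the subsets satisfy
$\|\sum c_{\bx}(\phi_{\bx}-\Pi\phi_{\bx})\|_2\le2\eta$. The vector
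$\Pi\sum_{\bx\in\calS}\phi_{\bx}$ lies in a ball of radius $k\Gamma$ in a space of
dimension at most $d$. This ball can be covered by at most
$(1+2k^\theta)^d\le e^k$ balls of radius $\Gamma k^{1-\theta}\le\eta$. Among the
subsets just selected, keep those that fall in the most popular of these balls.
For any two of them, the sums of $\phi_{\bx}$ differ by at most $6\eta$ in
Euclidean norm. Now (\ref{diameter}) follows from (\ref{cs}) and
$\ln k\le n\ln|\calX|$.

We next make sure that the petals will be large. For a given $\calS$, the number
of $k$--element subsets $\calS'$ with $|\calS'\setminus\calS|\le k/n$ is at most
$2^kN^{k/n}\le(2|\calX|)^k$. A greedy selection therefore gives a subfamily in
which $|\calS'\setminus\calS|>k/n$ for all distinct members, and whose size is at
least
$$\frac12e^{-k}\left(\frac Nk\right)^k(2|\calX|)^{-k}\ge
\left(\frac{N}{4e|\calX|k}\right)^k\ge(c_0L\ln k)^k.$$
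The last step holds if $\kappa\ge4ec_0|\calX|\ln|\calX|$. Let
$\calC_1,\ldots,\calC_L$ be the petals of a sunflower in this subfamily. They are
disjoint, and they have a common size $k'$ with $k/n<k'\le k$. The core cancels in
(\ref{diameter}). Dividing by $k'$ gives (\ref{leak}) for
$\kappa\ge\kappa'+1$. $\Box$

\subsection{Proof of Corollary \ref{wiretap}}

Since $E_1>0$, the codewords are distinct for large $n$. Apply Theorem \ref{bins}
with $k=\lfloor e^{nR'}\rfloor$ and $L=\lfloor N/(\kappa nk)\rfloor$. To send
message $l$, transmit a word drawn uniformly from $\calC_l$. The receiver applies
the GLD to the union of the subcodes. Deleting codewords only increases the
probability that the GLD selects a given remaining codeword, so the maximal error
probability does not increase.

The function $F(\theta,\cdot)$ is continuous for $\theta\le1/2$. For
$\theta>1/2$, it is upper semicontinuous, because the infimum in (\ref{high}) may
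be restricted to positive $\tilde P$. So (\ref{leak}) gives the exponent
$\theta R'-F(\theta,P)$ for each fixed $\theta$. Letting $\theta$ vary slowly
enough with $n$ gives the supremum. $\Box$

\subsection{Proof of Theorem \ref{tight}}

Any set of $N$ words contains at least $N(n+1)^{-|\calX|}$ words of one type.
Theorem \ref{bins}, with $L=2$ and the largest admissible $k$, shows that the limit
inferior is at least $\theta R-F(\theta)$ for every $\theta\ge0$.

For the converse, we use a theorem of Mendelson and Vershynin
\cite[Theorem 1]{MV03}. A set is {\em $\epsilon$--shattered} by a class of functions
if there is a level function $\lambda$ such that, for every subset, some member of
the class is at least $\lambda+\epsilon$ on the subset and at most
$\lambda-\epsilon$ on the rest of the set. The theorem provides absolute constants
$c_1,c_2>0$ with the following property. If a class of functions bounded by $1$ is
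$\epsilon$--separated in $L_2(\pi)$, for a probability measure $\pi$ and
$0<\epsilon<1$, then it has at most $(2/\epsilon)^{c_1v}$ members, where $v$ is the
largest size of a set that it $c_2\epsilon$--shatters.

Let $(j,t)$ be $n$--feasible with $j\ge2$. By the second bound in (\ref{volume}),
the set $\{u:~\max_{\by}|u^Tf(\by)|\le1\}$ contains at least $2^j$ points with
pairwise distances at least $1/(2\omega)$. The corresponding functions
$\bx\mapsto u^Tz_{\bx}$ are bounded by $1$. By (\ref{feasible}), they are
$\epsilon$--separated in $L_2(\pi)$ with $\epsilon=t/(2\omega)$. Hence they
$c_2\epsilon$--shatter a set $\calC$ with
\begin{equation}
\label{shatter}
|\calC|\ge\frac{j\ln2}{c_1\ln(4\omega/t)}.
\end{equation}
Given disjoint non--empty $\calC_1,\calC_2\subset\calC$, choose $u$ whose function
is above the level on $\calC_1$ and below it on $\calC_2$, and choose $u'$ with the
roles reversed. Then
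$\langle W_{\calC_1}-W_{\calC_2},(u-u')^Tf\rangle\ge4c_2\epsilon$, while
$|(u-u')^Tf|\le2$. Thus,
\begin{equation}
\label{apart}
\|W_{\calC_1}-W_{\calC_2}\|_1\ge c_2t/\omega.
\end{equation}

Let $\tau_*(R)=\inf\{\tau:~(\rho,\tau)\in\calF,~\rho\ge R\}$. This function is
convex, non--decreasing, and finite for $R\le\ln\rank(W)$. At the given $R$, it is
therefore continuous and has a subgradient $\theta\ge0$. By Lemma \ref{support},
$$\tau_*(R)\le\inf_{\calF}[\tau+\theta(R-\rho)]\le\theta R-F(\theta).$$
By continuity, for every $\epsilon'>0$ some feasible pair has $\rho>R$ and
$\tau\le\tau_*(R)+\epsilon'$. Apply (\ref{shatter}) and (\ref{apart}) to its powers
(\ref{powers}). For large $n$, this gives sets of at least $e^{nR}$ words in which
all the distances are at least $e^{-n\tau-o(n)}$. Letting $\epsilon'\to0$ completes
the proof. $\Box$

\section{Comparison with Random Coding}

We first give an explicit rate above which random coding is beaten for a fixed
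composition $P$. Discard the unused inputs and outputs as before. Let $Q$ minimize
$\sum_xP(x)\ln c(x)$, where $c(x)=\sum_yW(y|x)^2/Q(y)$, and let
$V_*(y|x)=W(y|x)^2/[Q(y)c(x)]$. The minimizer is interior, and stationarity gives
$PV_*=Q$. For every $V$,
$$\tfrac12I(P,V)-D(V\|W|P)\le\tfrac12D(V\|Q|P)-D(V\|W|P)
=\tfrac12\sum_xP(x)\ln c(x)-\tfrac12D(V\|V_*|P),$$
with equality at $V_*$. So $V_*$ attains
$F(1/2,P)=\frac12\sum_xP(x)\ln c(x)$. It follows that
$E_{\rm r}(R,P)=R/2-F(1/2,P)$ for $R\ge I(P,V_*)$.

Let $\psi_x$ be the unit vector $\sqrt{V_*(\cdot|x)}$, and let $R_{\rm x}(P)$ be
the entropy of the eigenvalues of $\sum_xP(x)\psi_x\psi_x^T$. By Holevo's bound
\cite{Holevo73}, $I(P,V_*)\le R_{\rm x}(P)$. Take $\tilde P(x)$ proportional to
$P(x)/c(x)$. Then $A_{\tilde P,Q}^TA_{\tilde P,Q}$ is proportional to
$\sum_xP(x)\psi_x\psi_x^T$. At $\theta=1/2$, the function
$\frac12D(P\|\tilde P)+\Psi_\theta(\tilde P,Q)$ has the value $F(1/2,P)$ and the
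derivative $R_{\rm x}(P)$. Consequently,
\begin{equation}
E_{\rm s}(R,P)\ge\sup_{0\le\theta\le1}[\theta R-F(\theta,P)]>E_{\rm r}(R,P)
\qquad\mbox{for all}~R>R_{\rm x}(P).
\end{equation}
Moreover, $R_{\rm x}(P)<H(P)$ unless the vectors $\{\psi_x\}$ are orthogonal. Thus,
the improvement begins strictly below the input entropy whenever two inputs in the
support of $P$ share an output.

Finally, consider the binary symmetric channel with crossover probability
$p\in(0,1/2)$, and let $\lambda=1-2p$ and $\theta>1/2$. For uniform $Q$ and any
$P$, we have $\sigma_1^2+\sigma_2^2=1+\lambda^2$ and $\sigma_1\sigma_2\le\lambda$,
so that $\sum_i\sigma_i^{1/\theta}\le1+\lambda^{1/\theta}$ by concavity. For uniform
$P$ and any $Q$, we have $\sigma_1\ge1$ and $\sigma_1\sigma_2\ge\lambda$, which give
the reverse inequality. Hence $F(\theta)=\theta\ln(1+\lambda^{1/\theta})$. Let $h$
be the binary entropy function on $[0,1/2]$. Then
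$R_{\rm x}=h(\lambda^2/(1+\lambda^2))$, and
\begin{equation}
E(R)=\left\{\begin{array}{ll}
h^{-1}(R)\ln(1/\lambda), & R_{\rm x}\le R\le h(\lambda/(1+\lambda)),\\
R-\ln(1+\lambda), & R\ge h(\lambda/(1+\lambda)),
\end{array}\right.
\end{equation}
whereas $E_{\rm r}(R)=\frac12[R-\ln(1+\lambda^2)]$ at these rates. For example,
$p=0.4$ and $R=0.6$ give $E(R)\approx0.418$ and $E_{\rm r}(R)\approx0.280$.

For uniform $P$ and $R_{\rm x}\le R'<\ln2$, the secrecy exponent satisfies
$E_{\rm s}(R',P)\ge h^{-1}(R')\ln(1/\lambda)$. This grows without bound as
$p\to1/2$, while the random coding exponent never exceeds $R'/2$. For a linear code,
the same expression results from the Fourier bound on smoothing (see, e.g.,
\cite{DDRT23}) when the dual code has the Gilbert--Varshamov weight distribution.
Theorem \ref{bins} attains it inside any given constant composition code, without
algebraic structure.

\end{document}
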